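# An inverse-square law for the linearized Hastings–Metropolis algorithm at small noise

Claude

*Autonomous unpublished manuscript*

## Abstract

To save integrations of an ordinary differential equation (ODE), Donnet and Samson (2007) accept or reject each random-walk candidate from a linearization of the ODE at the current parameter. This paper identifies the distribution that their algorithm samples as the noise level $\sigma$ tends to zero. The model is smooth and linearly observed, and the parameters fitting the noiseless data form a regular, compact, connected manifold of codimension $m$. The random walk is isotropic with steps of order $\sigma$, the solver step is $o(\sigma)$, and a fixed proportion of standard moves is proposed from the prior.

If the manifold is a point, or if $m=1$, the bias vanishes. If it has positive dimension and $m\ge3$, the algorithm asymptotically samples the conditional distribution divided by the square of a local acceptance rate. When the steps are then made long, the Jacobian factor of the conditional distribution is replaced by its inverse. The case $m=2$ has an explicit intermediate limit. For known $\sigma$, the resulting pseudo-likelihood is identified, and it is shown to give an inconsistent estimating equation in a pharmacokinetic mixed model.

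**KEYWORDS:** Approximate MCMC, Delayed acceptance, Incomplete data model, Local linearization scheme, Ridged density, SAEM algorithm

## 1 Introduction

In pharmacokinetics, the measurements on one patient often do not determine that patient's parameters. There may be fewer samples than parameters, or two parameters may act only through their ratio. Even with precise measurements, the conditional distribution of the parameters then spreads along a manifold, called the ridge. Estimation algorithms for mixed models have to simulate this distribution, and each evaluation of its density requires an ODE to be solved.

Donnet and Samson (2007) reduce this cost with a modified Hastings–Metropolis (H-M) algorithm. The candidate is evaluated by a scheme, called LL2, that linearizes the ODE at the current parameter, and the ODE is solved again only after an acceptance. Assuming convergence, they bound the total variation bias by $C\eta+C'h^2$ at a fixed noise level, where $\eta$ is the proposal radius and $h$ the solver step. A random walk must shorten its steps as the noise decreases, so the linearization becomes more accurate on precise data. Does the algorithm then become exact, and if not, what does it sample?

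Christen and Fox (2005) also screen candidates by a local linearization, but add a second acceptance stage that makes the chain exact. Fox et al. (2020) use the acceptance rate of that stage to assess the approximation. For uncorrected chains, Mitrophanov (2005), Alquier et al. (2016) and Rudolf and Schweizer (2018) bound the bias by a one-step error multiplied by a relaxation time. Gruffaz et al. (2024) bound the effect of a given sampling bias on the SAEM algorithm. These upper bounds do not identify the perturbed distribution.

The closest asymptotic study is that of Beskos et al. (2018). For the exact random-walk algorithm on a flat ridge, they obtain a diffusion limit whose speed is proportional to the local acceptance rate, and they state a conjecture for curved ridges. They also find that codimension two is critical in the competition between short and long moves. Their chain has a known stationary distribution, so the acceptance rate affects only its speed.

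The purpose of this paper is to show that, after linearization, the acceptance rate enters the stationary distribution itself, through an explicit formula. The ridge may be curved and may have a boundary. Section 2 gives the model and the assumptions. Section 3 describes the algorithm and states its small-noise limit. Section 4 draws the consequences for maximum likelihood and Bayesian estimation, and Section 5 treats a pharmacokinetic model. The main proof is in Appendix A.

## 2 Models and notations

### 2.1 The incomplete data model

The observation $y\in\mathbb R^J$ and the non-observed parameter $\phi\in\mathbb R^k$ satisfy
$$y=g(\phi)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_J),\qquad \phi\sim\pi(\cdot;\beta).$$
Here $g_j(\phi)=HX(t_j,\phi)$, where
$$\partial_tX=F(X,t,\phi),\qquad X(0,\phi)=X_0(\phi).$$

- **Assumption H1:** $\pi(\cdot;\beta)$ is a density on $K$, the closure of a bounded open set with $C^\infty$ boundary. The function $\log\pi$ is $C^\infty$ in $(\phi,\beta)$ up to $\partial K$.
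- **Assumption H2:** for $\phi$ near $K$ the solution exists on $[0,t_J]$, and $F$ is $C^\infty$ near these trajectories. The map $H$ is linear and $X_0$ is affine.

Write $G=Dg$. The conditional distribution of $\phi$ given $y$ is $p$, the total variation distance is $D(\cdot,\cdot)$, and $\mu(f)$ stands for $\int f\,d\mu$.

### 2.2 The two numerical schemes

Let $X_h$ and $g_h$ be given by the Local Linearization (LL) scheme with step $h$. Let $p_h$ be the conditional distribution obtained with $g_h$ in place of $g$.

The LL2 scheme centered at $\phi$ approximates $X(t,\phi+\delta)$ by $X_h(t,\phi)+Y_h(t)\delta$, where
$$\dot Y_h=(\partial_XF)Y_h+\partial_\phi F,\qquad Y_h(0)=DX_0 .$$
On each time step, the two derivatives of $F$ are frozen at the left endpoint of the LL trajectory. By H2, the LL2 regression function therefore has the form $g_h(\phi)+S_h(\phi)\delta$. For small $h$,
$$\sup_K|g_h-g|\le Ch^2,\qquad \sup_K\|S_h-G\|\le Ch. \tag{1}$$
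The first bound is the second-order convergence of LL (Ramos and García-López, 1997; Donnet and Samson, 2007, Lemma 1). The second follows from Gronwall's lemma, since the frozen coefficients are within $Ch$ of those of the variational equation.

### 2.3 The small-noise ridge

Fix $y_0$ and $\varepsilon$, put $y=y_0+\sigma\varepsilon$, and let $\sigma\to0$. The ridge is
$$M=\{x\in K:\ g(x)=y_0\}.$$

- **Assumption H3:** $M$ is nonempty and connected, and $G$ has constant rank $m\ge1$ on a neighborhood of $M$ in $\mathbb R^k$. At each $x\in M\cap\partial K$, the space $\ker G(x)$ is not contained in the tangent space of $\partial K$.

Then $M$ is a compact manifold of dimension $d=k-m$, with boundary $M\cap\partial K$ and tangent spaces $\ker G(x)$. Let $dx$ be its volume measure, and let $\Delta(x)$ be the product of the nonzero singular values of $G(x)$. By Laplace's method (Hwang, 1980; see Appendix A.1), $p$ converges weakly to the distribution on $M$ with density
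$$p_0(x)=\frac{\pi(x;\beta)}{Z(\beta)\Delta(x)},\qquad Z(\beta)=\int_M\frac{\pi(x;\beta)}{\Delta(x)}\,dx .$$
The factor $1/\Delta$ gives more weight to the places where the ridge is wide.

## 3 Simulation of non-observed data with the linearized algorithm

### 3.1 The algorithm

Write $\Lambda(u)=\min(1,e^u)$ and $r(\phi)=(g_h(\phi)-y)/\sigma$. Donnet and Samson combine two proposals, which are here selected at random. Given $\phi$:

- With probability $\alpha$, draw $\phi'\sim\pi$ and accept it with the standard probability $\Lambda\big(\tfrac12|r(\phi)|^2-\tfrac12|r(\phi')|^2\big)$.
- Otherwise, draw $z\sim q$ and set $\phi'=\phi+\sigma z$. Reject it if $\phi'\notin K$. If $\phi'\in K$, accept it with probability $\Lambda(u)$, where
$$u=\tfrac12|r(\phi)|^2-\tfrac12|r(\phi)+S_h(\phi)z|^2+\log\frac{\pi(\phi')}{\pi(\phi)}. \tag{2}$$

The values of $h$ and $\alpha$ may depend on $\sigma$.

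- **Assumption H4:** the density $q$ is fixed, spherically symmetric, bounded away from zero near the origin, and satisfies $q(z)\le Ce^{-c|z|^2}$. Moreover $h=o(\sigma)$, $0<\alpha\le\bar\alpha<1$, $\sigma\log\alpha\to0$, and
$$\frac{\alpha}{1-\alpha}\,\sigma^{m-2}\longrightarrow\lambda\in[0,\infty].$$

Gaussian increments and uniform increments on a ball are both allowed. For a fixed $\alpha$, we have $\lambda=\infty$ if $m=1$, $0<\lambda<\infty$ if $m=2$, and $\lambda=0$ if $m\ge3$.

### 3.2 Convergence

Suppose that $d\ge1$. For $x\in M$, split $z=z_T+z_N$ into its tangent and normal parts and put $\tau=|z_T|^2/d$. With $\Phi$ the standard normal distribution function, define
$$a(x)=E\Big[\tau\cdot2\Phi\big(-\tfrac12|G(x)z|\big)\Big]. \tag{3}$$
The factor $2\Phi(-|Gz|/2)$ is the limiting probability of accepting the increment $\sigma z$ at equilibrium near $x$. If $q=\mathcal N(0,\ell^2I)$, then $a(x)/\ell^2$ is exactly the local acceptance rate. In general, $a$ is this rate weighted by the squared tangential step. It is positive and smooth, because $|G(x)z|^2$ is a positive definite form in $z_N$ that depends smoothly on $x$.

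Let $L$ be the following operator on $M$, with Neumann boundary condition:
$$Lf=\frac{a^2}{2p_0}\operatorname{div}\Big(\frac{p_0}{a}\nabla f\Big)
=\frac1{2p_0}\operatorname{div}(ap_0\nabla f)-\nabla a\cdot\nabla f. \tag{4}$$
Finally, let $\kappa=Z(\beta)\iint\min\{n_m(\xi),n_m(\xi')\}\,d\xi\,d\xi'$, where $n_m$ is the standard normal density on $\mathbb R^m$.

**Theorem 1.** *Assume H1–H4. Let $\sigma\to0$, with $\beta$ fixed or converging to a fixed value.*

1. *For each small $\sigma$, the chain is uniformly ergodic. Denote its stationary distribution by $p^{(2)}$.*
2. *If $m=k$, then $D(p^{(2)},p)\to0$.*
3. *If $m<k$, then $p^{(2)}$ converges weakly to a distribution $\nu$ on $M$, and $D(p^{(2)},p)\to D(\nu,p_0)$. The limit is given by*
$$\begin{array}{ll}
\nu\ \propto\ p_0/a^2 & \text{if }\lambda=0,\\[2pt]
\nu(v)=\lambda\kappa\,p_0\big((\lambda\kappa-L)^{-1}v\big)\ \text{ for smooth }v & \text{if }0<\lambda<\infty,\\[2pt]
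\nu=p_0&\text{if }\lambda=\infty .
\end{array}$$
*When $\lambda<\infty$, $\nu=p_0$ if and only if $a$ is constant.*
4. *If $m<k$ and $\lambda=0$, then for every positive continuous extension of $a$ to $K$,*
$$D\Big(p^{(2)},\ \frac{a^{-2}\,p}{p(a^{-2})}\Big)\longrightarrow0 .$$

Thus, for a fixed $\alpha$, the algorithm is asymptotically exact if and only if $m=k$, or $m=1$, or $a$ is constant on the ridge.

The proof is in Appendix A. The exponent has an informal explanation. A tangential move from $x$ to $x'$ changes the steepness of the ridge, but LL2 evaluates the normal part of the move with the steepness at $x$. To first order, this multiplies the rate of the move by $a(x)/a(x')$ and the rate of the reverse move by $a(x')/a(x)$. Their ratio changes by a square.

**Corollary 1.** *Let $m<k$ and $\lambda=0$, and let $\nu_\ell$ be the limit obtained when $z$ is replaced by $\ell z$. In total variation, $\nu_\ell$ tends to the distribution proportional to $\pi/\Delta$ as $\ell\to0$, and to the one proportional to $\pi\Delta$ as $\ell\to\infty$.*

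*Proof.* As $\ell\to0$, $a_\ell/\ell^2\to E\tau$ uniformly. For the other limit, write $q(z)=\mathsf q(|z|^2)$. Then
$$\omega(z_N):=\int\tau\,q(z_T+z_N)\,dz_T=c_d\int_0^\infty(v-|z_N|^2)_+^{d/2}\,\mathsf q(v)\,dv$$
is bounded, continuous and positive at zero. The substitution $w=\ell G(x)z_N$ in (3) gives, uniformly on $M$,
$$\ell^{m-2}\Delta(x)\,a_\ell(x)\longrightarrow\omega(0)\int_{\mathbb R^m}2\Phi(-|w|/2)\,dw .$$
Hence $p_0/a_\ell^2$ is asymptotically proportional to $\pi\Delta$. ∎

With long steps, the algorithm therefore favors the narrow parts of the ridge by the factor with which Bayes' formula penalizes them.

**Remark 1.** The effect is also present at efficient step lengths. Formula (3) gives $a(\ell,cG)=c^{-2}a(c\ell,G)$. At a value of $\ell$ that maximizes $a$, multiplying $G$ by $1+\epsilon$ therefore multiplies the spurious weight $a^{-2}$ by $1+4\epsilon+o(\epsilon)$.

**Remark 2.** The second stage of Christen and Fox (2005) restores $p_h$. It only needs the LL integration at $\phi'$, which is performed after an acceptance in any case. By (A.5) below, applied to a move and to its reverse, that stage rejects a fraction $O(\sigma)$ of the moves at equilibrium. Theorem 1 shows that omitting these rare rejections can cause a bias of order one.

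## 4 Estimation of parameters

In this section $\sigma$ is known, $m<k$ and $\lambda=0$. Up to a factor independent of $\beta$, the likelihood tends to $Z(\beta)$. The estimation algorithms replace it by the pseudo-likelihood
$$Z^{(2)}(\beta)=\int_M\frac{\pi(x;\beta)}{\Delta(x)\,a(x)^2}\,dx .$$

### 4.1 Maximum likelihood approach

Consider $N$ independent subjects and the exponential family
$$\pi(\phi;\beta)=\pi_0(\phi)\exp\{\beta\cdot U(\phi)-\Psi(\beta)\}.$$
The SAEM algorithm (Delyon et al., 1999; Kuhn and Lavielle, 2004) averages the simulated values of $U$ and equates this average to $\nabla\Psi(\beta)$. Suppose that each subject is updated by the algorithm of Section 3.1. The *equilibria* of SAEM, meaning the zeros of its mean field, are then the zeros of
$$\mathcal H_\sigma(\beta)=\sum_{i=1}^N\big\{p_i^{(2)}(U;\beta)-\nabla\Psi(\beta)\big\}.$$

**Theorem 2.** *Fix $N$, and assume H1–H4 for each subject, with $m<k$ and $\lambda=0$.*

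1. *As $\sigma\to0$, $\mathcal H_\sigma\to\nabla\sum_i\log Z_i^{(2)}$ locally uniformly.*
2. *Every limit of equilibria is a critical point of $\sum_i\log Z^{(2)}_i$, and every nondegenerate critical point is such a limit.*

*Proof.* Let $\beta_\sigma\to\beta$. Theorem 1 gives
$$p_i^{(2)}(U;\beta_\sigma)-\nabla\Psi(\beta_\sigma)\to\nu_i(U)-\nabla\Psi(\beta)=\nabla\log Z_i^{(2)}(\beta).$$
This proves part 1 and the first statement of part 2.

At fixed $\sigma$, the transition kernel is continuous in $\beta$ in uniform total variation, and the minorization of Appendix A.1 is locally uniform in $\beta$. Hence $\mathcal H_\sigma$ is continuous. On any sufficiently small ball around a nondegenerate critical point, its Brouwer degree is $\pm1$ for small $\sigma$, so it has a zero in that ball. ∎

### 4.2 Bayesian approach

Take the model of Section 2.1, with a single vector $\phi$, and give $\beta$ a compactly supported prior $p_\beta$. The Gibbs sampler alternates an exact draw of $\beta$ given $\phi$ with one step of the algorithm of Section 3.1.

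**Theorem 3.** *Assume H1–H4, with $m<k$ and $\lambda=0$. As $\sigma\to0$, the stationary distribution of $\beta$ converges in total variation to the distribution proportional to $Z^{(2)}(\beta)\,p_\beta(d\beta)$.*

*Proof.* Put $\bar\pi=\int\pi(\cdot;\beta)\,p_\beta(d\beta)$. The successive values of $\phi$ form a Markov chain whose kernel is that of Section 3.1, averaged over $\beta$ given $\phi$. The same averaging turns the two exact kernels $Q^\circ$ and $Q^\pi$ of Appendix A into kernels reversible for the conditional distribution with prior $\bar\pi$.

All pointwise inequalities of Appendix A are uniform in $\beta$, so they can be averaged. The pointwise limits in the proof of Lemma 5 do not involve $\beta$. Since $\lambda=0$, only the upper bound of Lemma 6 is needed. The proof of Theorem 1 thus applies with $\bar\pi$ in place of $\pi$, and the stationary distribution $\bar p^{(2)}$ of $\phi$ converges weakly to a multiple of $\bar\pi/(\Delta a^2)$.

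The stationary density of $\beta$ with respect to $p_\beta$ is $\bar p^{(2)}(\pi(\cdot;\beta)/\bar\pi)$. It converges pointwise to $Z^{(2)}(\beta)/p_\beta(Z^{(2)})$, and Scheffé's lemma concludes. ∎

## 5 Application to a pharmacokinetic mixed model

### 5.1 Settings

Take the Michaelis–Menten model of Donnet and Samson (2007), and let only a fraction $B$ of the dose $d_0$ be absorbed:
$$\dot X=\frac BV\,k_ad_0\,e^{-k_at}-\frac{V_mX}{k_m+X},\qquad X(0)=0 .$$
The concentration $X$ is observed, and $\phi=(B,V,k_a,k_m,V_m)$. Thus $g(\phi)=\Gamma(\vartheta)$, where $\vartheta=(B/V,k_a,k_m,V_m)$.

Fix a positive value of $\vartheta$ with $k_a>2V_m/k_m$. Their values $k_a=2.72$, $k_m=0.37$, $V_m=0.082$ satisfy this inequality. Appendix B shows that, for $J\ge4$ and almost every choice of sampling times, $\Gamma$ is an embedding on a neighborhood $\mathcal U$ of this value. Fix such times.

Let $K\subset(0,\infty)^5$ be a smooth convex body on which $\vartheta\in\mathcal U$. Let $\pi(\phi;\beta)\propto V^\beta\pi_0(\phi)$, with $\pi_0$ smooth and positive. This family includes truncated log-normal distributions with independent components and an unknown location of $\log V$. Let $\alpha$ be fixed, and let $q$ and $h$ satisfy H4.

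### 5.2 Results

**Proposition 1.** *In this setting, let $y_0=g(\phi^*)$, with $\phi^*$ interior to $K$.*

1. *Theorem 1 applies with $k=5$, $m=4$ and $\lambda=0$. For every $\beta$ and every admissible $q$, $\nu(\log V)<p_0(\log V)$.*
2. *As $\ell\to\infty$, $\nu_\ell(\cdot;\beta)\to p_0(\cdot;\beta-2)$.*
3. *Let the subjects' true parameters be independent with distribution $\pi(\cdot;\beta^*)$. There is a neighborhood of $\beta^*$ which, almost surely, for every large $N$ and then every sufficiently small $\sigma$, contains no equilibrium of SAEM.*

*Proof.* The ridge is a segment on which $\vartheta$ is constant. It passes through an interior point of a convex body, so it is transversal to $\partial K$, and H3 holds. Along it,
$$GG^{\mathsf T}=V^{-2}\gamma\gamma^{\mathsf T}+\Sigma,\qquad \Delta\propto V^{-1},$$
with $\gamma\ne0$ and $\Sigma$ constant. The eigenvalues of $GG^{\mathsf T}$ are nonincreasing in $V$, and their sum is strictly decreasing. By (3) and spherical symmetry, $a$ is strictly increasing in $V$. Weighting by $a^{-2}$ therefore strictly lowers the mean of $\log V$, which proves part 1. Part 2 follows from Corollary 1.

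Since $dB\,dV=V\,d(B/V)\,dV$, the distribution $p_0$ is the conditional distribution of $\phi$ given $\vartheta$. At $\beta^*$, the mean of $p_0(\log V)$ over subjects is thus $\Psi'(\beta^*)$. By part 1, the score $\nu(\log V)-\Psi'(\beta)$ has a strictly negative mean at $\beta^*$. Its derivative in $\beta$ is a difference of two variances of $\log V$, so it is uniformly bounded. By the strong law, the average score is eventually below a negative constant on a fixed closed neighborhood of $\beta^*$. Theorem 2 gives part 3. ∎

## 6 Discussion

The linearization error in one acceptance probability is of order $\sigma$. On a ridge it has a systematic component, which accumulates over the $\sigma^{-2}$ iterations needed to travel along the ridge. Moves proposed from the prior succeed at a rate of order $\sigma^m$. Used in a fixed proportion, they remove the bias for $m=1$, compete with it for $m=2$, and are too rare for $m\ge3$. Refining the ODE solver does not help.

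When the individual parameters are not identified, the second acceptance stage should therefore be kept, even if it almost never rejects. For output already produced at a fixed $\beta$ with $\lambda=0$, part 4 of Theorem 1 shows that the weights $a^2$ remove the limiting bias.

The results are limits without a rate. They do not cover $\alpha=0$, singular or disconnected ridges, componentwise updates, or estimation of $\sigma$. Theorem 2 locates the equilibria of SAEM and does not assert that its iterates converge.

## A Proof of Theorem 1

Constants $c,C>0$ do not depend on small $\sigma$, on $\phi$, on $z$, or on $\beta$ in a compact set. Write $r=r(\phi)$, $R=1+|r|$ and $\phi'=\phi+\sigma z$.

The transition kernel is $P=(1-\alpha)Q+\alpha Q^\pi$, where $Q$ is the linearized random-walk kernel and $Q^\pi$ uses the prior proposal. Let $Q^\circ$ be the exact random-walk kernel. Its log-ratio $u^\circ$ is (2) with $\tilde r=r+S_hz$ replaced by $r'=r(\phi')$. Both $Q^\circ$ and $Q^\pi$ are reversible for $p_h$.

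### A.1 Preliminaries

**Ergodicity.** At fixed $\sigma$, the accepted moves of $P$ have a density on $K\times K$ bounded above and away from zero. This proves part 1. Stationarity equates $p^{(2)}$, multiplied by the probability of moving, with the incoming density. Hence $\rho=dp^{(2)}/dp_h$ exists and, at fixed $\sigma$, is bounded above and away from zero.

**Geometry.** Extend $g$ and $\log\pi$ smoothly to $\mathbb R^k$ with bounded derivatives. Write $K=\{b\ge0\}$, where $b$ is smooth with bounded derivatives and $\nabla b\ne0$ on $\{b=0\}$.

By the rank theorem, each point of $M$ has local coordinates $(s,v)\in\mathbb R^d\times\mathbb R^m$ in which $g$ is an embedding of $v$ alone, equal to $y_0$ at $v=0$. At a point of $\partial M$, H3 allows the choice $s_1=b$. It follows that $W=\operatorname{range}G(x)$ is locally constant on $M$, hence constant. These charts, compactness and (1) give, on $K$,
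$$R\asymp1+\operatorname{dist}(\phi,M)/\sigma,\qquad \operatorname{Leb}\{R\le t\}\le C(\sigma t)^m, \tag{A.1}$$
$$\operatorname{dist}(\phi,\partial M)\le C\big(\sigma R+b(\phi)\big). \tag{A.2}$$
If $\partial M$ is empty, the left side of (A.2) is to be read as 1.

**Laplace's method.** Near $M$, write $\phi=x+\sigma n$, where $x$ lies on the level set $g=y_0$, continued slightly beyond $K$, and $n$ is normal to it. For fixed $x\in M\setminus\partial M$ and fixed $n$,
$$r\to G(x)n-\varepsilon=\xi-\varepsilon^\perp,$$
where $\xi\in W$ and $\varepsilon^\perp$ is the projection of $\varepsilon$ on $W^\perp$. Also $d\phi\sim\sigma^m\Delta(x)^{-1}dx\,d\xi$. By (A.1), dominated convergence applies, and the region outside the tube is negligible.

Consequently, if $|\Theta_\sigma|\le CR^j$ for some $j$, and $\Theta_\sigma(x+\sigma n)\to\Theta(x,\xi)$ at all such points, then
$$p_h(\Theta_\sigma)\to\int_ME\,\Theta(x,\xi)\,p_0(dx),\qquad \xi\ \text{standard normal on }W. \tag{A.3}$$
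The normalizing constant of $\pi e^{-|r|^2/2}$ is of order $\sigma^m$. The same calculation for $p$, with Scheffé's lemma, gives $D(p,p_h)\to0$.

**Linearization error.** For $\phi,\phi'\in K$, Taylor's formula and (1) give
$$r'-\tilde r=\tfrac\sigma2D^2g(\phi)[z,z]+O\big(\sigma^2|z|^3+h|z|+h^2/\sigma\big). \tag{A.4}$$
They also give $|r'-\tilde r|\le C\sigma(1+|z|)^2$ and $|r'-r|+|\tilde r-r|\le C(1+|z|)$. Therefore
$$u-u^\circ=\tfrac12(r'-\tilde r)\cdot(r'+\tilde r),\qquad |u-u^\circ|\le C\sigma R(1+|z|)^3. \tag{A.5}$$

### A.2 Compactness of the stationary distributions

**Lemma 1.** *For every $j$, $p^{(2)}(R^j)$ stays bounded as $\sigma\to0$.*

*Proof.* Let $\mathcal V=e^{|r|}$. We claim that there are $c_0,\epsilon_0,R_0>0$ such that, for small $\sigma$,
$$P\mathcal V\le(1-c_0)\mathcal V\quad\text{on }\{R_0\le|r|\le\epsilon_0/\sigma\}.$$
If not, there is a sequence with $\sigma\to0$, $|r|\to\infty$, $\sigma|r|\to0$ and $\liminf(P\mathcal V/\mathcal V-1)\ge0$. Along a subsequence, $\phi\to x\in M$ and $r/|r|\to e$. The charts show that $e\in W$. Now
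$$Q\mathcal V/\mathcal V-1=E\big[1_K(\phi')\Lambda(u)\big(e^{|r'|-|r|}-1\big)\big],$$
and the integrand is bounded in absolute value by $e^{C(1+|z|)}$.

For fixed $z$, along the indices where $\phi'\in K$, we have $|r'|-|r|\to e\cdot G(x)z$. Moreover $\Lambda(u)\to0$ if $e\cdot G(x)z>0$, and $\Lambda(u)\to1$ if $e\cdot G(x)z<0$. So the upper limit of the integrand is nonpositive.

Its limit is strictly negative on the cone $\{e\cdot G(x)z<0\}$, intersected with $\{\nabla b(x)\cdot z>0\}$ if $x\in\partial K$. This open cone is nonempty by H3, so it has positive $q$-measure. Fatou's lemma gives $\limsup(Q\mathcal V/\mathcal V-1)<0$. On the other hand,
$$Q^\pi\mathcal V/\mathcal V-1\le\sup_{t>0}e^{-t|r|-t^2/2}(e^t-1)\to0 .$$
Since $\alpha\le\bar\alpha<1$, this is a contradiction, and the claim holds. The same bounds give $P\mathcal V\le C$ on $\{|r|\le R_0\}$.

Let $\mathcal V_*=\min(\mathcal V,e^{\epsilon_0/\sigma})$ and $A=\{|r|\le\epsilon_0/\sigma\}$. On $A$, we have $P\mathcal V_*-\mathcal V_*\le-c_0\mathcal V+C$. Outside $A$, the function $\mathcal V_*$ is maximal, and $Q^\pi$ moves into $\{|r|\le\epsilon_0/(2\sigma)\}$ with probability at least $c$. There $P\mathcal V_*-\mathcal V_*\le-c\alpha e^{\epsilon_0/\sigma}$. Integrating against $p^{(2)}$ gives
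$$c_0\,p^{(2)}(\mathcal V1_A)+c\alpha e^{\epsilon_0/\sigma}p^{(2)}(A^c)\le C.$$
The lemma follows because $R\le C/\sigma$ and $\sigma\log\alpha\to0$. ∎

The next estimate rests on the variational formula of Donsker and Varadhan (1975). Birrell and Rey-Bellet (2020) use related entropy arguments for perturbed Markov processes.

**Lemma 2.** *The function $w=\sqrt\rho$ satisfies*
$$\mathcal E(w):=\tfrac12\iint\big(w(\phi')-w(\phi)\big)^2\,p_h(d\phi)\,Q^\circ(\phi,d\phi')\le C\sigma^2 .$$

*Proof.* For $A,A^\circ\in(0,1]$ and $t\in\mathbb R$,
$$At\le A^\circ(e^t-1)+\tfrac12\log^2(A/A^\circ).$$
Indeed, with $\chi=\log(A/A^\circ)$, the maximum over $t$ of $At-A^\circ(e^t-1)$ equals $A(e^{-\chi}-1+\chi)$, which is at most $\frac12\chi^2\max(A,A^\circ)$.

Apply this with $A=\Lambda(u)$, $A^\circ=\Lambda(u^\circ)$ and $t=\log(w(\phi')/w(\phi))$. Since $\log\Lambda$ is 1-Lipschitz, (A.5) gives
$$Q\log w-\log w\le(Q^\circ w-w)/w+C\sigma^2R^2 .$$
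Likewise $Q^\pi\log w-\log w\le(Q^\pi w-w)/w$. Combine these inequalities with weights $1-\alpha$ and $\alpha$, and integrate against $p^{(2)}=w^2p_h$. The left side vanishes, and $p_h(w(Q^\pi w-w))\le0$. Thus $\mathcal E(w)\le C\sigma^2p^{(2)}(R^2)$, and Lemma 1 concludes. ∎

**Lemma 3.** *Every sequence $\sigma\to0$ has a subsequence with the following property. For each $\epsilon>0$ there is a smooth, compactly supported $\psi_\epsilon\ge0$, independent of $\sigma$, such that $\limsup p_h(|\rho-\psi_\epsilon|)\le\epsilon$.*

*Proof.* Cover $M$ by finitely many charts as in A.1, in each of which $K$ is a product of boxes. Let $\mathcal C$ be the box of the variable $s$. Put $v=\sigma t$, and consider $\mathcal C\times[-A,A]^m$ for a fixed $A$. On this set, with constants depending on $A$, $p_h$ is comparable to $ds\,dt$. By H4 there is $c_1>0$, independent of $A$, such that
$$p_h(d\phi)\,Q^\circ(\phi,d\phi')\ge c\,\sigma^{-d}\,ds\,dt\,ds'\,dt'\quad\text{if }|s-s'|\le c_1\sigma,\ |t-t'|\le c_1 .$$

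Cut the set into cells, using a grid of mesh comparable to $\sigma$ in $s$ and a fixed grid in $t$, with $A$ a multiple of its mesh. Take both fine enough for points of equal or adjacent cells to satisfy these two inequalities. If $w_i$ is the Lebesgue mean of $w$ on cell $i$, Lemma 2 and Jensen's inequality give
$$\sum_i\int_{\text{cell }i}(w-w_i)^2\,ds\,dt+\sigma^d\sum_{i\sim j}(w_i-w_j)^2\le C\sigma^2 .$$

The number of cells in the $t$ directions is bounded. Hence $w$ is within $C\sigma$, in $L^2$, of the step function $\hat w(s)$ formed from one fixed layer of cells at $t=0$. This function does not depend on $A$. By the last display and $p_h(w^2)=1$, its multilinear interpolant is bounded in $H^1(\mathcal C)$ and lies within $C\sigma$ of $\hat w$ in $L^2$. Rellich's theorem gives a subsequence along which $\hat w$ converges in $L^2(\mathcal C)$, in every chart. If $d=0$, $\hat w$ is simply a bounded number.

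Approximate each limit within $\epsilon'$ by a smooth function of $s$, and glue these functions into one function $\chi$ by a partition of unity near $M$. In each chart, the $s$-marginal of $p_h$ has a density bounded independently of $A$. Therefore
$$\limsup p_h\big((w-\chi)^21_{R\le A}\big)\le C\epsilon'^2,$$
with $C$ independent of $A$. Lemma 1 and (A.3) allow $A\to\infty$. The Cauchy–Schwarz inequality then gives the result with $\psi_\epsilon=\chi^2$ and $\epsilon'$ small. ∎

### A.3 The limiting generator

Assume $d\ge1$. Let $f$ be smooth on $M$ and satisfy the Neumann condition. Continue it along the level set, extend it as a constant along the normals, and cut it off away from $M$. Then
$$G(x)\nabla f(x)=0\ \text{ on }M,\qquad \nabla b(x)\cdot\nabla f(x)=0\ \text{ on }\partial M. \tag{A.6}$$

**Lemma 4.** *On $K$, $|Qf-f|\le C\sigma^2R^2$.*

*Proof.* Formula (2) defines $u$ for all $z$. Put $I(z)=\Lambda(u)(f(\phi')-f(\phi))$ and $\mathcal B=\{z:b(\phi')<0\}$, so that $Qf-f=E[I]-E[I1_{\mathcal B}]$. For $x\in M$, let
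$$I_x(z)=\Lambda\big(-r\cdot G(x)z-\tfrac12|G(x)z|^2\big)\,\nabla f(x)\cdot z .$$
If $|x-\phi|\le C\sigma(R+|z|)$, then $\|S_h(\phi)-G(x)\|\le C\sigma(R+|z|)$, and Taylor's formula gives
$$|I(z)-\sigma I_x(z)|\le C\sigma^2R^2(1+|z|)^4. \tag{A.7}$$
If $\nabla f(x)=0$, then $I_x=0$. Otherwise, reflect $z$ in the hyperplane orthogonal to $\nabla f(x)$. This preserves $q$ and, by (A.6), $G(x)z$, while it changes the sign of $I_x$. Thus $E[I_x]=0$. Taking for $x$ a point of $M$ nearest to $\phi$ gives $|E[I]|\le C\sigma^2R^2$.

On $\mathcal B$ we have $b(\phi)\le C\sigma|z|$. If $\partial M$ is empty, (A.2) gives $1_{\mathcal B}\le C\sigma(R+|z|)$. Since $|I|\le C\sigma|z|$, this suffices.

Otherwise, take for $x$ a point of $\partial M$ nearest to $\phi$, and let
$$\mathcal B'=\{z:\ b(\phi)+\sigma\nabla b(x)\cdot z<0\}.$$
By (A.2), $|x-\phi|\le C\sigma(R+|z|)$ on $\mathcal B\cup\mathcal B'$, so (A.7) holds there. By (A.6), the reflection preserves $\mathcal B'$, so $E[I_x1_{\mathcal B'}]=0$. On the symmetric difference of $\mathcal B$ and $\mathcal B'$,
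$$|b(\phi)/\sigma+\nabla b(x)\cdot z|\le C\sigma R(1+|z|)^2 .$$
Within $\{j\le|z|<j+1\}$, this set has volume at most $C\sigma R(j+2)^{k+1}$, and $q\le Ce^{-cj^2}$. Summing over $j$ gives $|E[I_x1_{\mathcal B}]|\le C\sigma R$, which completes the proof. ∎

**Lemma 5.** *For smooth, compactly supported $\psi$, $\ \sigma^{-2}p_h\big(\psi\,(Qf-f)\big)\to p_0(\psi Lf)$.*

*Proof.* At $\phi=x+\sigma n$, with $x\notin\partial M$, both $u$ and $u^\circ$ tend to
$$u_0=-\xi\cdot Gz-\tfrac12|Gz|^2 .$$
Averaging $\Lambda(u_0)$ over $\xi$ gives $2\Phi(-|Gz|/2)$, so $a=E[\tau\Lambda(u_0)]$. Given $z_N$ and $\tau$, the vector $z_T$ is symmetric, with covariance $\tau$ times the identity of the tangent space.

*The exact kernel.* By reversibility and (A.3),
$$\sigma^{-2}p_h\big(\psi(Q^\circ f-f)\big)\to-\tfrac12\int_ME\big[\Lambda(u_0)(\nabla\psi\cdot z)(\nabla f\cdot z)\big]\,dp_0=-\tfrac12\,p_0(a\nabla\psi\cdot\nabla f).$$
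Integration by parts on $M$, with the Neumann condition, produces the term $(2p_0)^{-1}\operatorname{div}(ap_0\nabla f)$ of (4).

*The linearization error.* By (A.5), $|Qf-Q^\circ f|\le C\sigma^2R$. By (A.4) and $h=o(\sigma)$,
$$(u-u^\circ)/\sigma\to\tfrac12(\xi-\varepsilon^\perp+Gz)\cdot D^2g[z,z].$$
The function $\Lambda$ is Lipschitz and is $C^1$ away from zero, and $u_0\ne0$ for almost every $z$. Dominated convergence gives
$$\sigma^{-2}(Qf-Q^\circ f)\to\tfrac12E_z\Big[\Lambda'(u_0)\,(\xi-\varepsilon^\perp+Gz)\cdot D^2g[z,z]\ (\nabla f\cdot z_T)\Big].$$
The contributions of $D^2g[z_T,z_T]$ and $D^2g[z_N,z_N]$ are odd in $z_T$ and vanish.

Let $\dot G=D^2g[\nabla f,\cdot]$ be the derivative of $G$ along $M$ in the direction $\nabla f$. It takes values in $W$, because $W$ is constant, so $\varepsilon^\perp$ drops out. After averaging over $\xi$, the remaining cross term is
$$E\big[\tau\Lambda'(u_0)\,(\xi+Gz)\cdot\dot Gz_N\big]. \tag{A.8}$$

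To evaluate it, take a curve $x_t$ in $M$ through $x$ with initial velocity $\nabla f(x)$. Let $O_t$ be isometries from $\mathbb R^m$ onto the normal spaces at $x_t$, parallel for the normal connection. Then $\dot O_t$ takes tangent values, so the derivative of $A_t=G(x_t)O_t$ at zero is $\dot GO_0$. By spherical symmetry, the joint distribution of $\tau$ and $\zeta=O_t^{\mathsf T}z$ does not depend on $t$. We may therefore differentiate
$$a(x_t)=E\Big[\tau\Lambda\big(-\xi\cdot A_t\zeta-\tfrac12|A_t\zeta|^2\big)\Big]$$
under the expectation. The derivative at zero is the negative of (A.8). Hence (A.8) equals $-\nabla a\cdot\nabla f$, which is the last term of (4). An application of (A.3) concludes. ∎

**Lemma 6.** *On $K$, $|Q^\pi f-f|\le C\sigma^mR^m$. For smooth $\psi$,*
$$\sigma^{-m}p_h\big(\psi(Q^\pi f-f)\big)\to\kappa\,p_0\big(\psi\,(p_0(f)-f)\big).$$

*Proof.* A candidate whose residual norm exceeds $|r|$ by at least $j\ge0$ is accepted with probability at most $e^{-j^2/2}$. By (A.1), the probability of a move is thus at most $C\sigma^m\sum_{j\ge0}(R+j+1)^me^{-j^2/2}$, which gives the bound.

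At $\phi=x+\sigma n$, Laplace's method in the candidate variable gives
$$\sigma^{-m}(Q^\pi f-f)\to Z(\beta)\big(p_0(f)-f(x)\big)\int_W\Lambda\big(\tfrac12|\xi|^2-\tfrac12|\xi'|^2\big)\,d\xi'.$$
Averaging by (A.3) gives the stated limit. ∎

### A.4 Identification of the limit

Work along a subsequence given by Lemma 3. By (A.3), $p_0(|\psi_\epsilon-\psi_{\epsilon'}|)\le\epsilon+\epsilon'$. As $\epsilon\to0$, the functions $\psi_\epsilon$ therefore converge in $L^1(p_0)$ to a probability density $\rho_0$. Put $\nu=\rho_0p_0$. Then $p^{(2)}\to\nu$ weakly, and for every continuous $\chi$ on $K$,
$$p_h(|\rho-\chi|)\to p_0(|\rho_0-\chi|). \tag{A.9}$$
Taking $\chi=1$ gives $D(p^{(2)},p)\to D(\nu,p_0)$. If $m=k$, then $M$ is a point and $\rho_0=1$, which proves part 2.

Now let $m<k$. For $\epsilon\le1$, Lemma 1, (A.3) and the Cauchy–Schwarz inequality give
$$\limsup p_h(|\rho-\psi_\epsilon|R^j)^2\le\epsilon\limsup p_h\big((\rho+\psi_\epsilon)R^{2j}\big)\le C\epsilon .$$
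In view of the bounds of Lemmas 4 and 6, the limits of Lemmas 5 and 6 therefore remain true with $\rho$ on the left and $\rho_0$ on the right in place of $\psi$.

If $\lambda<\infty$, divide the identity $p^{(2)}(Pf-f)=0$ by $(1-\alpha)\sigma^2$ and pass to the limit. For every smooth Neumann function $f$,
$$\nu(Lf)+\lambda\kappa\big(p_0(f)-\nu(f)\big)=0. \tag{A.10}$$
If $\lambda=\infty$, dividing by $\alpha\sigma^m$ gives $\nu(f)=p_0(f)$ instead. This holds in particular for all smooth $f$ supported away from $\partial M$. Since $\nu$ has a density, $\nu=p_0$.

Let $\mu$ be the probability distribution proportional to $p_0/a^2$. By (4), $L$ is a smooth elliptic operator in divergence form on a compact connected manifold, symmetric in $L^2(\mu)$. For smooth $v$, the Neumann problems $Lf=v-\mu(v)$ and $(\gamma-L)f=v$, with $\gamma>0$, therefore have smooth solutions (see Taylor, 2011, Chapter 5).

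For $\lambda=0$, inserting the first solution in (A.10) gives $\nu(v)=\mu(v)$. For $0<\lambda<\infty$, inserting the second, with $\gamma=\lambda\kappa$, gives $\nu(v)=\lambda\kappa\,p_0(f)$. In every case $\nu$ is independent of the subsequence, so the whole family converges.

For $\lambda<\infty$, $p_0$ solves (A.10) if and only if $p_0(Lf)=0$ for all Neumann $f$. By the first Neumann problem, this means $p_0=\mu$, that is, $a$ is constant. This proves part 3. Part 4 follows from (A.9) with $\chi=a^{-2}/p_0(a^{-2})$, together with $D(p,p_h)\to0$. ∎

## B Rank of the pharmacokinetic model

Suppose that the derivative of $X(t)$ in some direction $(c_1,c_2,c_3,c_4)$ of $\vartheta$ vanishes for all $t>0$. The variational equation gives
$$d_0\Big[c_1k_a+c_2\frac BV(1-k_at)\Big]e^{-k_at}+\frac{X\,(c_3V_m-c_4k_m-c_4X)}{(k_m+X)^2}=0 .$$
The input is integrable and $X>0$ for $t>0$. Hence the cumulated elimination converges, $X$ converges, and its limit must be zero. Also $\dot X\ge-(V_m/k_m)X$, so $k_a>2V_m/k_m$ implies $te^{-k_at}=o(X^2)$.

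The second term of the display is therefore $o(X^2)$ as $t\to\infty$, which forces $c_3=c_4=0$. The first term then gives $c_1=c_2=0$.

The four sensitivities are thus linearly independent analytic functions of $t$. Their determinant at four sampling times is a nonzero analytic function of those times, so it vanishes only on a null set. Outside that set, $D\Gamma$ has rank four, and $\Gamma$ is locally an embedding.
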